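# A Direct Proof of the d-Separation Theorem for Open Universe Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2021 K. Rückschloß and F. Weitkämper [1] attached a big dependence graph to every acyclic probabilistic logic program over a relational vocabulary without equality. Their main theorem says that d-separation in this graph is equivalent to d-separation in all ground graphs. We prove it by letting variables be elements of a domain, so that one and the same path lies in both graphs. The argument needs no unification, no induction on paths and no Skolemization, and it allows arbitrary quantifiers in the program and the query. We also show that their further claim that the criterion is decidable fails, even for one fixed program and without observations.

## 1. Introduction

Our goal is a short and complete proof that d-separation lifts from Bayesian networks (BNs) to open universe probabilistic logic programs (PLPs). We first recall the propositional criterion. Throughout, paths are finite and may consist of a single node. An inner node $C$ of an undirected path is a *collider* if the path passes it as $\to C \leftarrow$, and a *non-collider* otherwise.

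**Definition 1 (d-Separation).** *Let $\mathbf X,\mathbf Y,\mathbf Z$ be sets of nodes in a directed acyclic graph. Then $\mathbf Z$ **d-connects** $\mathbf X$ and $\mathbf Y$ if there is an undirected path from $\mathbf X$ to $\mathbf Y$ on which no non-collider lies in $\mathbf Z$ and every collider has a directed path to $\mathbf Z$. Otherwise $\mathbf Z$ **d-separates** them.*

**Theorem 1 (T. Verma and J. Pearl [2]).** *If $\mathbf Z$ d-separates $\mathbf X$ and $\mathbf Y$ in the graph of a finite BN, then $\mathbf X$ and $\mathbf Y$ are conditionally independent given $\mathbf Z$.*

An open universe PLP has one ground graph for each of its domains. K. Rückschloß and F. Weitkämper [1, Theorem 2] showed that a single labelled graph captures d-separation in all of them. For one direction they appeal to a unification lemma and an induction on the structure of paths, leaving both proofs to the reader. For the other they Skolemize the conditions of a path and pass to a Herbrand model.

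We know of no other proof. Their later work [3] treats one given database at a time. M. Maier et al. [4] proposed a different lifted graph for relational models, which S. Lee and V. Honavar [5] showed to be incomplete.

In our proof both directions follow from one observation, Lemma 1. To lift a path we rename elements as variables, and to ground a path we adjoin its variables as copies of existing elements. Using terms as elements is the idea behind the Herbrand models in [1]. That formulas without equality cannot detect copies is a standard fact of model theory, see [6], and we include its proof. Our contribution is to notice that these two devices suffice.

## 2. Formulation of the Problem

Let $\mathbf P$ be a program and let $\mathbf X,\mathbf Y,\mathbf Z$ describe sets of ground atoms $\mathbf X^\Delta,\mathbf Y^\Delta,\mathbf Z^\Delta$ in each domain $\Delta$.

**Problem 1.** *Read off from the clauses and constraints of $\mathbf P$ whether $\mathbf Z^\Delta$ d-separates $\mathbf X^\Delta$ and $\mathbf Y^\Delta$ for every $\Delta$.*

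**Example 1.** Consider the clauses
$$p(x,y):\tfrac12\leftarrow\qquad\quad q(x,y):\tfrac12\leftarrow p(x,y)\qquad\quad r(x,y):\tfrac12\leftarrow q(x,y).$$
Let $\mathbf X$ describe all $p$-atoms, $\mathbf Y$ all $r$-atoms and $\mathbf Z$ all atoms of the form $q(x,x)$. The path $p(x,y)\to q(x,y)\to r(x,y)$ is blocked in a domain with one element. It is d-connecting whenever $x$ and $y$ denote different elements.

Accidental identifications of this kind are the only obstacle to moving a path between the lifted and the ground level.

## 3. The Formalism

We recall the setting of [1, §3].

### 3.1. Syntax

Fix a finite multisorted relational vocabulary with constants and with countably infinitely many variables of each sort. A **term** is a constant or a variable. Each relation symbol is either a **domain** or a **random** predicate. Atoms have the form $r(t_1,\dots,t_n)$; there is no equality symbol. By a **formula** we mean a first-order formula built from domain atoms.

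A **substitution** $\theta$ maps finitely many variables to terms of the same sorts. We write $E^\theta$ for its application to an expression $E$, with bound variables renamed to avoid capture.

**Definition 2 (Program).** *A **program** $\mathbf P$ consists of a finite set $\mathbf D(\mathbf P)$ of closed formulas, its **constraints**, and finitely many **random clauses***
$$(H:\alpha\leftarrow L_1,\dots,L_m)\Leftarrow\varphi .$$
*Here $H$ is a random atom, the $L_i$ are random literals and $\alpha\in[0,1]$. The **condition** $\varphi$ is a formula whose free variables occur in $H,L_1,\dots,L_m$. We omit it if it is $\mathit{True}$.*

*Each $L_i$ yields a **dependency** $(B,H,\omega)$ of $\mathbf P$. In this triple $B$ is the atom of $L_i$ and $\omega:=\exists_{\mathbf y}\,\varphi$, where $\mathbf y$ lists the free variables of the clause that occur in neither $B$ nor $H$.*

**Definition 3 (Context Variable).** *A **context variable** $\{R:\gamma\}$ consists of a random atom $R$ and a formula $\gamma$, its **context**, whose free variables occur in $R$.*

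**Remark 1.** In [1] conditions and contexts must be existential and constraints universal. Moreover, every body literal must be supported by a chain of clauses ending in one with empty body [1, Definition 5 ii)]. We call programs and context variables meeting these requirements **standard**. Our proof of the main theorem uses none of them.

### 3.2. Semantics

A **structure** $\Delta$ has disjoint nonempty universes for the sorts and interprets the domain predicates and the constants. Different constants denote different elements, so we identify each constant with the element it denotes. An **interpretation** $\kappa$ maps variables to elements of their sorts, and $\Delta\models\varphi[\kappa]$ has its usual meaning. A **domain** of $\mathbf P$ is a structure satisfying $\mathbf D(\mathbf P)$. A **ground atom** is a random predicate applied to elements of $\Delta$.

**Definition 4 (Ground Graph).** *For a domain $\Delta$, the nodes of the **ground graph** $\mathrm{Graph}_\Delta(\mathbf P)$ are the ground atoms. It has an edge $B^\kappa\to H^\kappa$ whenever $(B,H,\omega)$ is a dependency and $\Delta\models\omega[\kappa]$. The program is **acyclic** if all its ground graphs are. For a set $\mathbf W$ of context variables we put*
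$$\mathbf W^\Delta:=\{R^\kappa \mid \{R:\gamma\}\in\mathbf W,\ \Delta\models\gamma[\kappa]\}.$$

These are the edges of [1, Definition 6], since $\kappa$ satisfies $\omega$ exactly if suitable values for $\mathbf y$ satisfy the condition of the clause; compare [3, Definition 9].

## 4. Reasoning about d-Separation in Programs

Fix an acyclic program $\mathbf P$ and sets $\mathbf X,\mathbf Y,\mathbf Z$ of context variables.

### 4.1. The Big Dependence Graph

The lifted notions arise from Definition 4 by using substitutions in place of interpretations and recording the formulas instead of evaluating them.

**Definition 5 (Big Dependence Graph).** *The nodes of $\mathrm{Graph}(\mathbf P)$ are the random atoms. For each dependency $(B,H,\omega)$ and each substitution $\theta$ it has an edge $B^\theta\to H^\theta$ with **label** $\omega^\theta$. Parallel edges may carry different labels. For a set $\mathbf W$ of context variables and a random atom $A$ we put*
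$$\mathbf W[A]:=\{\gamma^\theta\mid \{R:\gamma\}\in\mathbf W,\ R^\theta=A\}.$$

In either kind of graph, a **path with tails** is an undirected path together with one directed path, its **tail**, starting at each collider.

**Definition 6 (Lifted d-Separation).** *Let $\mathscr P$ be a path with tails from $A$ to $A'$ in $\mathrm{Graph}(\mathbf P)$. A **condition set** of $\mathscr P$ consists of*

*i) the label of every edge of the path and of its tails,*

*ii) one formula from $\mathbf X[A]$, one from $\mathbf Y[A']$, and one from $\mathbf Z[N]$ for the last node $N$ of each tail,*

*iii) the negations of all formulas in $\mathbf Z[C]$, for every non-collider $C$ of the path.*

*We call $\mathscr P$ **valid** if it has a condition set $\Gamma$ such that $\Gamma\cup\mathbf D(\mathbf P)$ is satisfiable. If there is a valid path with tails, $\mathbf Z$ **d-connects** $\mathbf X$ and $\mathbf Y$ in $\mathrm{Graph}(\mathbf P)$. Otherwise it **d-separates** them.*

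**Remark 2.** This is the criterion of [1, Definitions 13–15], with the contribution of each edge and node listed explicitly. The contexts of the two endpoints are instantiated together with their atoms. The display in [1, Definition 15] leaves this implicit, but it is the reading used in Example 16 and in the proof of Lemma 4 there.

**Example 2.** In Example 1 we have $\mathbf Z=\{\{q(x,x):\mathit{True}\}\}$, so $\mathbf Z[q(x,y)]$ is empty. Hence $p(x,y)\to q(x,y)\to r(x,y)$ is valid, with condition set $\{\mathit{True}\}$.

### 4.2. Variables as Domain Elements

The universe of a sort is an arbitrary set, so it may contain variables of that sort. If all free variables of a formula are elements of $\Delta$, we call the formula **true in $\Delta$** when it holds with each of them denoting itself.

A random atom whose arguments are all elements of $\Delta$ is also a ground atom. We call it **shared**, since it is a node of both graphs.

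**Lemma 1.** *Let $\Delta$ be a domain, let $A,A'$ be shared atoms and let $\mathbf W$ be a set of context variables.*

*a) $A\in\mathbf W^\Delta$ if and only if some formula in $\mathbf W[A]$ is true in $\Delta$.*

*b) $\mathrm{Graph}_\Delta(\mathbf P)$ has the edge $A\to A'$ if and only if $\mathrm{Graph}(\mathbf P)$ has an edge $A\to A'$ whose label is true in $\Delta$.*

*Proof.* Let $\{R:\gamma\}\in\mathbf W$, and let $\mu$ be an interpretation or a substitution on the variables of $R$ with $R^\mu=A$. Every value of $\mu$ is an argument of $A$, hence both an element and a term. So $\mu$ is an interpretation and a substitution at once, and $\Delta\models\gamma[\mu]$ holds exactly if $\gamma^\mu$ is true in $\Delta$. This proves a). For b), take a dependency $(B,H,\omega)$ and repeat the argument with $(B,H)$, $\omega$ and $(A,A')$ in place of $R$, $\gamma$ and $A$. □

**Lemma 2.** *Let $\Phi$ be a satisfiable set of formulas whose free variables lie in a set $V$ of variables. Then all of $\Phi$ is true in some structure that has the members of $V$ among its elements.*

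*Proof.* Choose a structure $\Delta_0$ and an interpretation $\iota$ of $V$ satisfying $\Phi$, where we may assume that no element of $\Delta_0$ is a variable. Form $\Delta$ by adding each $v\in V$ to the universe of its sort. Let $\pi:\Delta\to\Delta_0$ be the identity on $\Delta_0$ and $\iota$ on $V$. Let $r(a_1,\dots,a_n)$ hold in $\Delta$ exactly if $r(\pi a_1,\dots,\pi a_n)$ holds in $\Delta_0$. Then for every formula $\varphi$ and every interpretation $\kappa$ in $\Delta$,
$$\Delta\models\varphi[\kappa]\iff\Delta_0\models\varphi[\pi\circ\kappa].$$
Indeed, this holds for atoms by definition. It is preserved by connectives, and by quantifiers because $\pi$ is onto in each sort. Now let $\kappa$ be the identity on $V$. □

### 4.3. The Main Theorem

**Theorem 2 ([1, Theorem 2]).** *Let $\mathbf P$ be an acyclic program and let $\mathbf X,\mathbf Y,\mathbf Z$ be sets of context variables, all without equality but not necessarily standard. Then $\mathbf Z$ d-separates $\mathbf X$ and $\mathbf Y$ in $\mathrm{Graph}(\mathbf P)$ if and only if $\mathbf Z^\Delta$ d-separates $\mathbf X^\Delta$ and $\mathbf Y^\Delta$ in $\mathrm{Graph}_\Delta(\mathbf P)$ for every domain $\Delta$.*

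*Proof.* Suppose that $\mathbf Z^\Delta$ d-connects $\mathbf X^\Delta$ and $\mathbf Y^\Delta$ for some domain $\Delta$, and let $\mathscr P$ be a path with tails witnessing this. Only finitely many elements occur in $\mathscr P$. Passing to an isomorphic copy of $\Delta$, rename those that are not constants as distinct variables of their sorts. Now all nodes of $\mathscr P$ are shared.

By Lemma 1 b), $\mathscr P$ is also a path with tails in $\mathrm{Graph}(\mathbf P)$, with labels that are true in $\Delta$. Its endpoints lie in $\mathbf X^\Delta$ and $\mathbf Y^\Delta$ and its tails end in $\mathbf Z^\Delta$, so Lemma 1 a) supplies true formulas for item ii) of Definition 6. Its non-colliders lie outside $\mathbf Z^\Delta$, so by Lemma 1 a) the formulas of item iii) are true. Since $\Delta\models\mathbf D(\mathbf P)$, the path is valid.

Conversely, let $\mathscr P$ be a valid path with tails, let $\Gamma$ be a condition set witnessing this, and let $V$ be the set of variables in the nodes of the path and its tails. All free variables of $\Gamma$ lie in $V$. By Lemma 2, $\Gamma\cup\mathbf D(\mathbf P)$ is true in a structure $\Delta$ containing $V$. Thus $\Delta$ is a domain and all nodes of $\mathscr P$ are shared.

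We apply Lemma 1 to the three items of Definition 6. By item i), $\mathscr P$ lies in $\mathrm{Graph}_\Delta(\mathbf P)$. By item ii), it runs from $\mathbf X^\Delta$ to $\mathbf Y^\Delta$ and its tails end in $\mathbf Z^\Delta$. By item iii), no non-collider lies in $\mathbf Z^\Delta$. Hence $\mathbf Z^\Delta$ d-connects $\mathbf X^\Delta$ and $\mathbf Y^\Delta$. □

Theorem 1 now gives the probabilistic consequence.

**Corollary 1.** *If $\mathbf Z$ d-separates $\mathbf X$ and $\mathbf Y$ in $\mathrm{Graph}(\mathbf P)$, then for every finite domain $\Delta$ and every BN on $\mathrm{Graph}_\Delta(\mathbf P)$ the sets $\mathbf X^\Delta$ and $\mathbf Y^\Delta$ are independent given $\mathbf Z^\Delta$.*

**Remark 3 (Finite Domains).** For standard programs and context variables, Theorem 2 also holds with finite domains only. In this case $\Gamma\cup\mathbf D(\mathbf P)$ consists, up to equivalence, of universal formulas and finitely many existential ones. In the second half of the proof, restrict $\Delta$ to $V$, the constants, one element of each sort and witnesses for the existential formulas. All formulas remain true.

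**Remark 4 (Equality).** The theorem would fail if equality were admitted. Under the constraint $\forall_x\forall_y\,x=y$ the path of Example 2 stays valid, although every domain has a single element and blocks it.

To admit equality, add to each condition set the formulas $t\neq t'$ for all distinct terms $t,t'$ of the same sort among $V$ and the constants. The first half of the proof makes these formulas true. In the second half, a satisfying interpretation sends $V$ injectively to non-constant elements, so a renaming replaces Lemma 2.

### 4.4. Undecidability of the Criterion

According to [1, Theorem 3], d-connection in $\mathrm{Graph}(\mathbf P)$ is decidable. This statement is false. Its proof rests on [1, Lemma 5], by which a valid path can always be chosen so that no two of its nodes differ only by a renaming of variables. The following example refutes that lemma.

**Example 3.** Take one sort, no constants, no constraints and the clauses
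$$p(x):\tfrac12\leftarrow\qquad\qquad (p(y):\tfrac12\leftarrow p(x))\Leftarrow m(x)\wedge\neg m(y).$$
The path $p(x)\to p(y)$ is valid between $\{p(x):m(x)\}$ and $\{p(x):\neg m(x)\}$ for $\mathbf Z=\emptyset$. All random atoms are renamings of each other, so the lemma would provide a valid path with one node $p(v)$. However, the condition set $\{m(v),\neg m(v)\}$ is unsatisfiable.

To see that no other algorithm works, we encode a grammar by Horn clauses, as O. Shmueli [7] did for Datalog. Related results for transitive closure logics are due to N. Immerman et al. [8].

We use the following theorem of J. Hartmanis; see [9, §8.6]. A *valid computation* of a one-tape Turing machine is a word $w_1\#w_2^{\mathrm{rev}}\#w_3\#\cdots$ listing the configurations of an accepting run, with every second one reversed. Here $w_1=q_0z$, where $q_0$ is the initial state and $z$ the input. The theorem states that the words which are not valid computations form a context-free language.

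**Theorem 3.** *There are a standard acyclic program $\mathbf P$ and a standard context variable $Y$ for which it is undecidable, given a standard context variable $X$, whether $\emptyset$ d-connects $\{X\}$ and $\{Y\}$ in $\mathrm{Graph}(\mathbf P)$.*

*Proof.* Fix a machine accepting an undecidable language. Let $G$ be a grammar in Chomsky normal form, with start symbol $S$, for the nonempty words that are not valid computations. The machine accepts $z$ exactly if some word beginning with $u:=q_0z\#$ lies outside $L(G)$.

We use one sort, constants $s,t$ and a unary random predicate $p$. The domain predicates are a unary $m$, a binary $<$ and a binary $r_\sigma$ for every symbol $\sigma$ of $G$. The constraints say that $<$ is irreflexive and transitive and that $\neg r_S(s,t)$. They also include the universal closures of
$$r_a(x,y)\to r_N(x,y)\qquad\text{and}\qquad r_{N'}(x,y)\wedge r_{N''}(y,y')\to r_N(x,y')$$
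for the productions $N\to a$ and $N\to N'N''$, respectively. The clauses are $p(x):\tfrac12\leftarrow$ and, for each terminal $a$,
$$(p(y):\tfrac12\leftarrow p(x))\Leftarrow r_a(x,y)\wedge x<y\wedge\neg m(y).$$
This program is standard, as the first clause supports the only body literal. It is acyclic, as all ground edges ascend in $<$.

Put $Y:=\{p(t):\mathit{True}\}$. For $u=a_1\cdots a_k$ as above, so that $k\ge2$, put
$$X_u:=\{p(x):\exists_{x_1}\cdots\exists_{x_{k-1}}\,(r_{a_1}(s,x_1)\wedge\dots\wedge r_{a_k}(x_{k-1},x)\wedge m(x))\}.$$
By Theorem 2 it suffices to show that some ground graph has a path without colliders from $\{X_u\}^\Delta$ to $p(t)$ if and only if some word $uv$ lies outside $L(G)$.

Let such a path start at $p(d)$. Since $m(d)$ holds, $p(d)$ has no parents. As there are no colliders, every edge of the path therefore points forward. Together with the context of $X_u$ this gives a chain of $r_a$-facts from $s$ through $d$ to $t$ that spells a word $uv$. By induction on derivations, the constraints force $r_N(e,e')$ whenever $N$ derives the word spelled by a chain from $e$ to $e'$. Since $r_S(s,t)$ fails, $uv\notin L(G)$.

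Conversely, let $uv=a_1\cdots a_n\notin L(G)$. Take the universe $\{0,\dots,n\}$ with its usual order, with $s=0$ and $t=n$, and with $m$ true only of $k$. Let $r_\sigma(i,j)$ hold exactly if $i<j$ and $\sigma$ derives $a_{i+1}\cdots a_j$, where a terminal derives only itself. All constraints hold, $p(k)$ lies in $\{X_u\}^\Delta$, and $p(k)\to\dots\to p(n)$ is the required path. □

**Remark 5.** For standard acyclic programs and finite sets of standard context variables, d-connection is still semi-decidable. By Remark 3 it suffices to search through the finite domains.

## 5. Conclusion

Once variables may be domain elements, a path of the big dependence graph whose labels are true is itself a path of the ground graph. Renaming elements and adjoining copies then give the two directions of the d-separation theorem of [1], for arbitrary first-order conditions, contexts and constraints without equality.

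The criterion is exact, but it is undecidable even under the syntactic restrictions of [1]. For applications to lifted inference and causal structure discovery, it would therefore be useful to identify classes of programs on which it becomes decidable.
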